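# A short proof of the error estimates for regression with preliminary control variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error estimates of Ben Zineb and Gobet for least squares regression with preliminary control variates. The assumptions are theirs: a bounded response, bounded and conditionally centered control variates, and coefficients in an $\ell_1$-ball. A leave-one-out comparison replaces covering numbers and concentration inequalities. It also removes the logarithmic factor from the estimates.

**Keywords.** Empirical regression, control variates, leave-one-out, distribution-free bounds.

**2010 Mathematics Subject Classification.** 62G08, 65C05.

## 1 Introduction

Many Monte-Carlo schemes, for instance for optimal stopping [10] or for backward stochastic differential equations [4], compute a conditional expectation $\mathbb E[H|X=x]$ by least squares over $N$ simulations. To lower the variance of this step, Ben Zineb and Gobet [1] first subtract from $H$ a combination of $K_{\rm pcv}$ conditionally centered variables, called preliminary control variates (PCV). The combination is fitted on the same simulations. Under boundedness assumptions, they show that the mean squared error obeys essentially the bound available for the optimal combination, plus a term of order $K_{\rm pcv}\log(N)/N$.

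Nearly all of their proof is devoted to this extra term. It uses covering number estimates from Vapnik-Chervonenkis theory and two uniform deviation inequalities adapted from [6, Theorems 11.2 and 11.4]. One inequality bounds the error in the population norm, and the other transfers the bound to the empirical norm. We know of no other proof of their estimates.

Our aim is to obtain these estimates from three elementary facts: the optimality condition for the point of least norm in a convex set, the Cauchy-Schwarz inequality, and the equality of the trace and the rank of a projection. Under the same assumptions, the extra term becomes of order $K_{\rm pcv}/N$.

The idea of deleting one observation is borrowed from statistical learning; see [2]. It is combined with the diagonal entries of a projection matrix (the leverage scores) in [3] and [11], and with their ridge analogues in [12]. In particular, [11, Theorem 1] removes in this way the logarithm from a bound of [6] for truncated least squares. These arguments rest on explicit formulas for the estimator, which are not available under a constraint. For bounded convex classes of dimension $d$, the rate $d/N$ for the excess risk is known, both from empirical process theory [7, 9] and from stability [5, 8].

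The closest work is that of Gonen and Shalev-Shwartz [5]. They bound the leave-one-out change of the loss by a condition number, show that this change is invariant under preconditioning, and optimize the preconditioner, treating singular designs separately. Their stability bound could be used to derive our inequality (8) up to a constant, and Step 1 of our proof is a simplification of their argument. By comparing residual vectors instead of losses, we need none of these intermediate steps and we obtain the empirical norm directly. The variance computation in Step 2 is classical [6, Theorem 11.1].

Section 2 recalls the method and the result of [1], then states our theorems. Section 3 contains the proofs, which use no result from the works cited above.

## 2 Statement of the problem and main results

### 2.1 Setting

Let $(Z,X)$ be a random variable in $\mathbb R^{d_z}\times\mathbb R^{d_x}$, and let $(Z_i,X_i)_{1\le i\le N}$ be independent copies of it. For a measurable function $h$, write $H=h(Z)$ and $H_i=h(Z_i)$. The function to be estimated is
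$$m(x)=\mathbb E[H|X=x].$$

- Errors are measured in the empirical norm $\|g\|_{L_2(\mu_N)}^2=\frac1N\sum_{i=1}^N g(X_i)^2$.
- The approximation space is $\mathcal F_N=\mathrm{Span}(\Phi_k:1\le k\le K_{\mathcal F})$, where the functions $\Phi_k:\mathbb R^{d_x}\to\mathbb R$ are allowed to depend measurably on $(X_1,\dots,X_N)$. Its approximation error is
$$\mathcal E_{\rm app}=\mathbb E\Big[\inf_{f\in\mathcal F_N}\|f-m\|_{L_2(\mu_N)}^2\Big].$$
- The control variates are measurable functions $P_1,\dots,P_{K_{\rm pcv}}$ on $\mathbb R^{d_z}$ such that $\mathbb E[P_k(Z)|X]=0$.

### 2.2 PCV least squares regression method

#### Hypotheses

The standing assumption is that of [1].

**(H)** There is $L\ge1$ such that $\|h\|_\infty\le L$, $\|P_k\|_\infty\le1$ for all $k$, and the set of admissible coefficients is $\mathcal A=\{\alpha\in\mathbb R^{K_{\rm pcv}}:\sum_k|\alpha_k|\le L\}$.

A refined estimate, also considered in [1], requires a piecewise constant basis.

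**(I)** We have $\Phi_k=\mathbf 1_{I_k}$ for disjoint sets $I_1,\dots,I_{K_{\mathcal F}}$, and for some constant $c_I\ge1$ one of the following holds:

- a) the sets may depend on $(X_1,\dots,X_N)$, and $\frac1N\sum_{i}\mathbf 1_{X_i\in I_k}\ge \frac1{c_IK_{\mathcal F}}$ for all $k$;
- b) the sets are deterministic, and $\mathbb P(X\in I_k)\ge\frac1{c_IK_{\mathcal F}}$ for all $k$.

#### Notations and algorithm description

For $\alpha\in\mathcal A$, define the residuals
$$H^\alpha=H-\sum_k\alpha_kP_k(Z),\qquad H_i^\alpha=H_i-\sum_k\alpha_kP_k(Z_i).$$
Under (H), they are bounded by $2L$ in absolute value. Let $\alpha^*$ minimize $\mathbb E[|H^\alpha|^2]$ over the compact set $\mathcal A$, and put
$$\sigma^2(x)=\mathrm{Var}(H^{\alpha^*}|X=x),\qquad \Sigma^2(\alpha^*)=\sup_x\sigma^2(x).$$
Since $\mathbb E[H^\alpha|X]=m(X)$, we have $\mathbb E[|H^\alpha|^2]=\mathbb E[\mathrm{Var}(H^\alpha|X)]+\mathbb E[m(X)^2]$. Therefore
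$$\mathbb E[\sigma^2(X)]=\inf_{\alpha\in\mathcal A}\mathbb E[\mathrm{Var}(H^\alpha|X)].\tag{1}$$

The PCV estimator $\tilde m_N$ is computed by two successive least squares fits:
$$\tilde\alpha\in\operatorname*{argmin}_{\alpha\in\mathcal A}\sum_{i=1}^N|H_i^\alpha|^2,\qquad
\tilde m_N\in\operatorname*{argmin}_{f\in\mathcal F_N}\sum_{i=1}^N|H_i^{\tilde\alpha}-f(X_i)|^2 .$$
By strict convexity, the values $H_i^{\tilde\alpha}$ and $\tilde m_N(X_i)$ do not depend on which minimizers are chosen.

The result to be proved is the following.

**Theorem 2.1** ([1, Theorems 2.2 and 2.3]). *There are universal constants $c_1,c_2,c_3$ such that, under (H) and for every $\rho>0$,*
$$\begin{aligned}\mathbb E\big[\|\tilde m_N-m\|_{L_2(\mu_N)}^2\big]\le{}&(1+\rho^{-1})L^4\,\frac{c_1+(c_2+c_3\log N)(K_{\rm pcv}+1)}N\\&+(1+\rho)\frac{K_{\mathcal F}}N\Sigma^2(\alpha^*)+(1+\rho)\mathcal E_{\rm app}.\end{aligned}$$
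*If (I) also holds, $\Sigma^2(\alpha^*)$ can be replaced by $c_I\inf_{\alpha\in\mathcal A}\mathbb E[\mathrm{Var}(H^\alpha|X)]$.*

### 2.3 Main theorems

**Theorem 2.2.** *Assume (H). For every $N\ge1$ and $\rho>0$,*
$$\mathbb E\big[\|\tilde m_N-m\|_{L_2(\mu_N)}^2\big]\le(1+\rho^{-1})\frac{4L^2K_{\rm pcv}}N+(1+\rho)\frac{K_{\mathcal F}}N\Sigma^2(\alpha^*)+\mathcal E_{\rm app}.$$

**Theorem 2.3.** *Assume (H) and (I). For every $N\ge1$ and $\rho>0$,*
$$\mathbb E\big[\|\tilde m_N-m\|_{L_2(\mu_N)}^2\big]\le(1+\rho^{-1})\frac{4L^2K_{\rm pcv}}N+(1+\rho)c_I\frac{K_{\mathcal F}}N\inf_{\alpha\in\mathcal A}\mathbb E[\mathrm{Var}(H^\alpha|X)]+\mathcal E_{\rm app}.$$

As $L\ge1$, these two statements imply Theorem 2.1 with $c_1=c_3=0$ and $c_2=4$. They also replace $L^4$ by $L^2$ and remove the factor $1+\rho$ from the approximation error.

## 3 Proofs

We work in $\mathbb R^N$, with its usual scalar product, norm $|\cdot|$ and canonical basis $(e_i)$.

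i) *Vectors.* Set $u^\alpha=(H_i^\alpha)_{i\le N}$, $u^*=u^{\alpha^*}$ and $\tilde u=u^{\tilde\alpha}$. Thus $\tilde u$ is the point of least norm in the convex set $\{u^\alpha:\alpha\in\mathcal A\}$. Set also $\mathbf m=(m(X_i))_{i\le N}$ and $\varepsilon=u^*-\mathbf m$.

ii) *Projections.* Let $Q$ be the orthogonal projection onto the span of the $K_{\rm pcv}$ vectors $(P_k(Z_i))_{i\le N}$. Let $\Pi$ be the orthogonal projection onto the span of the $K_{\mathcal F}$ vectors $(\Phi_k(X_i))_{i\le N}$. The diagonal entries $Q_{ii}=|Qe_i|^2$ and $\Pi_{ii}=|\Pi e_i|^2$ are nonnegative. The trace of a projection is its rank, so
$$\sum_iQ_{ii}\le K_{\rm pcv},\qquad\sum_i\Pi_{ii}\le K_{\mathcal F}.\tag{2}$$

iii) *Optimality.* Suppose that $x$ has least norm in a convex subset $C$ of an inner product space, and let $y\in C$. The derivative of $t\mapsto\|x+t(y-x)\|^2$ at $t=0$ is nonnegative. This reads
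$$\langle x,x-y\rangle\le0,\qquad\text{or equivalently}\qquad\|y-x\|^2\le\langle y,y-x\rangle.\tag{3}$$

### 3.1 Proof of Theorem 2.2

The vector $(\tilde m_N(X_i))_{i\le N}$ equals $\Pi\tilde u$, and
$$\Pi\tilde u-\mathbf m=\Pi(\tilde u-u^*+\varepsilon)+(\Pi\mathbf m-\mathbf m).$$
The two terms on the right are orthogonal, and $\mathbb E[|\Pi\mathbf m-\mathbf m|^2]=N\mathcal E_{\rm app}$. Since $|a+b|^2\le(1+\rho^{-1})|a|^2+(1+\rho)|b|^2$ and $\Pi$ is a contraction,
$$\mathbb E\big[\|\tilde m_N-m\|_{L_2(\mu_N)}^2\big]\le\frac{1+\rho^{-1}}N\,\mathbb E[|u^*-\tilde u|^2]+\frac{1+\rho}N\,\mathbb E[|\Pi\varepsilon|^2]+\mathcal E_{\rm app}.\tag{4}$$

**Step 1: Bound for $\mathbb E[|u^*-\tilde u|^2]$.** For each $i$, let $\alpha^{(i)}$ be the minimizer of $\sum_{j\ne i}|H_j^\alpha|^2$ over $\mathcal A$ with the smallest Euclidean norm.¹ It depends only on $(Z_j)_{j\ne i}$. Put
$$u^{(i)}=u^{\alpha^{(i)}},\qquad \delta_i=u_i^{(i)}-\tilde u_i .$$
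Thus $\delta_i$ is the change in the $i$-th residual when the $i$-th simulation is left out of the fit. We have
$$|u^{(i)}-\tilde u|^2\le\sum_{j=1}^Nu_j^{(i)}\big(u_j^{(i)}-\tilde u_j\big)\le u_i^{(i)}\delta_i .\tag{5}$$
The first inequality is the second form of (3), with $x=\tilde u$ and $y=u^{(i)}$. For the second inequality, note that $(u_j^{(i)})_{j\ne i}$ has least norm in the convex set $\{(H_j^\alpha)_{j\ne i}:\alpha\in\mathcal A\}$. By the first form of (3), the terms with $j\neq i$ therefore have a nonpositive sum.

The vector $u^{(i)}-\tilde u$ lies in the range of $Q$, so $\delta_i=\langle Qe_i,u^{(i)}-\tilde u\rangle$. The Cauchy-Schwarz inequality and (5) give $\delta_i^2\le Q_{ii}\,u_i^{(i)}\delta_i$, whence
$$|\delta_i|\le Q_{ii}\,|u_i^{(i)}|.\tag{6}$$

Now apply (3) with $x=\tilde u$ and $y=u^*$:
$$|u^*-\tilde u|^2\le\sum_iu_i^*(u_i^*-\tilde u_i)=\sum_iu_i^*\big(u_i^*-u_i^{(i)}\big)+\sum_iu_i^*\delta_i.\tag{7}$$
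Each term of the first sum on the right has nonpositive mean. Indeed, $Z_i$ is independent of $(Z_j)_{j\neq i}$, so
$$\mathbb E\Big[u_i^*\big(u_i^*-u_i^{(i)}\big)\,\Big|\,(Z_j)_{j\ne i}\Big]=\mathbb E\big[H^{\alpha^*}(H^{\alpha^*}-H^\alpha)\big]\Big|_{\alpha=\alpha^{(i)}}\le0,$$
by (3) applied to the convex set $\{H^\alpha:\alpha\in\mathcal A\}\subset L_2(\mathbb P)$. Taking expectations in (7), and then using (6), the bound $|H_i^\alpha|\le2L$ and (2), we obtain
$$\mathbb E[|u^*-\tilde u|^2]\le\mathbb E\Big[\sum_iQ_{ii}\,|u_i^*|\,|u_i^{(i)}|\Big]\le4L^2K_{\rm pcv}.\tag{8}$$

**Step 2: Bound for $\mathbb E[|\Pi\varepsilon|^2]$.** Conditionally on $(X_1,\dots,X_N)$, the matrix $\Pi$ is fixed, and the variables $\varepsilon_i=H_i^{\alpha^*}-m(X_i)$ are independent and centered, with variances $\sigma^2(X_i)$. Since $|\Pi\varepsilon|^2=\sum_{i,j}\Pi_{ij}\varepsilon_i\varepsilon_j$, it follows that
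$$\mathbb E[|\Pi\varepsilon|^2]=\mathbb E\Big[\sum_i\Pi_{ii}\,\sigma^2(X_i)\Big].\tag{9}$$
By (2), this is at most $K_{\mathcal F}\Sigma^2(\alpha^*)$. Inserting this bound and (8) into (4) proves the theorem. ∎

¹ This choice is measurable. It is the limit, as $\lambda\downarrow0$, of the unique minimizer of $\sum_{j\ne i}|H_j^\alpha|^2+\lambda\sum_k\alpha_k^2$ over $\mathcal A$, which is continuous in the data $(H_j,P_k(Z_j))_{j\ne i,\,k}$. For $N=1$, the sum over $j$ is empty and $\alpha^{(1)}=0$.

### 3.2 Proof of Theorem 2.3

In view of (1), (4) and (8), it suffices to show that
$$\mathbb E[|\Pi\varepsilon|^2]\le c_IK_{\mathcal F}\,\mathbb E[\sigma^2(X)].\tag{10}$$
Let $J_k=\{i:X_i\in I_k\}$, and let $n_k$ be its cardinality. The sets $J_k$ are disjoint, so $\Pi$ averages the coordinates within each nonempty $J_k$ and sets the remaining coordinates to zero. Hence $\Pi_{ii}=1/n_k$ for $i\in J_k$, and $\Pi_{ii}=0$ if $i$ belongs to no $J_k$. Identity (9) becomes
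$$\mathbb E[|\Pi\varepsilon|^2]=\sum_{k=1}^{K_{\mathcal F}}\mathbb E[V_k],\qquad V_k=\frac1{n_k}\sum_{i\in J_k}\sigma^2(X_i),$$
with $V_k=0$ when $n_k=0$.

**Case a)** Here $1/n_k\le c_IK_{\mathcal F}/N$, so $\sum_kV_k\le\frac{c_IK_{\mathcal F}}N\sum_{i=1}^N\sigma^2(X_i)$. Taking expectations gives (10).

**Case b)** Conditionally on $J_k$, each $X_i$ with $i\in J_k$ has the law of $X$ given $X\in I_k$. Therefore
$$\mathbb E[V_k]=\mathbb P(n_k\ge1)\,\frac{\mathbb E[\sigma^2(X)\mathbf 1_{X\in I_k}]}{\mathbb P(X\in I_k)}\le c_IK_{\mathcal F}\,\mathbb E[\sigma^2(X)\mathbf 1_{X\in I_k}].$$
Summing over the disjoint sets $I_k$ gives (10). ∎

## 4 Conclusion and perspectives

Each stage of the PCV method contributes the weighted trace of a projection to the error bound: that of $Q$ in (8), and that of $\Pi$ in (9). No uniform control over the class of control variates is needed.

The proof also bears on the question, raised in [1, Section 5], of allowing unbounded control variates. Keep the set $\mathcal A$, but assume only that $H$ and the conditionally centered variables $P_k(Z)$ are square integrable. Put $R_i=|H_i|+L\max_k|P_k(Z_i)|$, so that $|H_i^\alpha|\le R_i$ for all $\alpha\in\mathcal A$. Apart from ensuring integrability, boundedness was used only in the last inequality of (8), where we can use instead
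$$\sum_iQ_{ii}\,|u_i^*|\,|u_i^{(i)}|\le K_{\rm pcv}\max_{i\le N}R_i^2 .$$
Hence Theorem 2.2 (when $\Sigma^2(\alpha^*)<\infty$) and Theorem 2.3 (under (I)) remain valid with $4L^2$ replaced by $\mathbb E[\max_{i\le N}R_i^2]$. By Jensen's inequality, this quantity is at most $(N\,\mathbb E[R_1^p])^{2/p}$ for every $p\ge2$. For fixed control variates with $\mathbb E[R_1^p]<\infty$, the first term of the estimates is thus $O(N^{-1+2/p})$. Every $p$ is allowed when $Z$ is Gaussian, the $P_k$ are polynomials and $h$ has polynomial growth. We have not treated the case of unconstrained coefficients.
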